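# Stackelberg Mean Field Games with Arbitrarily Deep Hierarchies: Convergence for Noisy Monotone Games and a Gevrey-2 Threshold in a Noiseless Public-Good Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies Stackelberg mean field (MF) games in which the $N$ followers are themselves ranked and commit to decentralized strategies tier by tier, with up to $N$ tiers. The followers have linear dynamics and quadratic private costs. Suppose that idiosyncratic noise, matched to the control weight, enters through the control channel, and that the coupling is bounded, monotone and has a Lipschitz derivative in the measure. We prove that for large $N$ every hierarchy has a unique pure subgame perfect equilibrium, which lies within $C/N$ of the MF equilibrium, with $C$ independent of the hierarchy. Without noise this is false. For a scalar public-good coupling with increasing benefit $g$ and one follower per tier, the MF limit holds if $g$ is of Gevrey class $s<2$, and it can fail in every class $s\ge2$. For a Baire-generic smooth $g$ the equilibrium averages do not converge. Their limit points are exactly the $r\ge0$ with $\int_0^r[2(g(r)-g(y))]^{-1/2}dy\le1$, whereas the MF equilibrium is $r=0$.

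**Keywords:** Stackelberg game, mean field games, multi-level hierarchy, de-aggregation method, decentralized control, Gevrey class

**Mathematics Subject Classification:** 91A16, 91A65, 49N80, 93E20

## 1 Introduction

MF games, introduced by Lasry and Lions [15] and Huang et al. [11], replace a large population by a continuum of agents who neglect their own influence. Justifying this replacement is known as the convergence problem. For Nash equilibria it has been studied by Cardaliaguet et al. [2], Lacker [14] and, including decentralized strategies, Cirant et al. [4].

In a Stackelberg game a player commits to a strategy and anticipates the response. Stackelberg MF games with a leader and one tier of followers were treated by Bensoussan et al. [1], Moon and Başar [18] and Djete [7]. Cong, Shi and Wang [5] stressed that MF strategies are only asymptotic. Building on Wang et al. [21], they computed exact decentralized equilibria of the linear-quadratic (LQ) model for arbitrary $N$ by a *de-aggregation method*, in which each agent averages out the others. Their followers act simultaneously or as a team. Kang and Shi [13] studied a stochastic LQ game with three levels.

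Deep hierarchies have mostly been studied in static models. Robson [20] obtained a competitive limit for sequential oligopolies. Hinnosaar [9] solved sequential contests, where payoffs are linear in one's own effort, by inverting best responses. He showed in [10] that small perturbations of demand with sizable derivatives can strongly affect a leader's choice. Correa et al. [6] constructed sequential routing games with very inefficient subgame perfect equilibria.

In this paper, we allow the depth of the hierarchy, as well as the population size, to be arbitrary in a nonlinear version of the model of [5]. We ask whether the exact equilibrium is still close to the MF equilibrium. Each follower has weight $1/N$, but its announcement passes through up to $N$ layers of optimization. Every layer differentiates the response of the layers below it, so backward induction loses up to $N$ derivatives. LQ models hide this loss, because their responses are affine.

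The main contributions are as follows.

- **Convergence with noise.** For bounded, regular, monotone couplings and matched noise of any fixed positive intensity, the equilibrium is unique for large $N$ and converges at rate $1/N$, uniformly over all hierarchies. The leader's value converges at the same rate (Theorems 3.1 and 3.2).
- **A sharp threshold without noise.** In a public-good model with one follower per tier, convergence holds below Gevrey class 2, and in class 2 with small type (Theorem 4.1). An arbitrarily small fixed perturbation of class 2, vanishing near the MF equilibrium, can move the limit of every equilibrium to a prescribed point of an interval (Theorem 4.2).
- **Generic failure.** In the same model, convergence fails for a residual set of smooth benefits, and we identify the set of limit points exactly (Theorem 4.3).

To our knowledge these results are new, but several ingredients are borrowed. The recursion (4.3) uses the inverted best responses of [9]. Lemma 3.3 is a discrete form of Cauchy's majorant method with a shrinking radius, as in abstract Cauchy–Kovalevskaya theorems [19]. The growth of cooperation from a small seed, because losses are of second order and gains of first order, is the idea of Chou and Geanakoplos [3] and Kamada and Kandori [12]. Here the seed is created by exact optimization of a fixed smooth cost. Levine and Pesendorfer [17] showed that noisy observation makes agents negligible. Our noise acts differently, since announcements are observed perfectly.

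Section 2 formulates the problem. Sections 3 and 4 treat hierarchies with and without noise. Section 5 gives an explicit example, and Section 6 concludes.

We use the following notation. We write $\|z\|_Q^2=z^\top Qz$. The space of continuous paths $[0,T]\to\mathbb R^d$ starting at $0$ is $\mathcal W$. For measures, $\|\cdot\|$ is the total variation norm and $H$ is relative entropy, so Pinsker's inequality reads $H(\nu|\nu')\ge\frac12\|\nu-\nu'\|^2$. For a smooth map $\Phi$ between Banach spaces and a base point $\mu$, define the formal series
$$[\Phi](\rho)=\sum_{n\ge0}\|D^n\Phi(\mu)\|\,\rho^n/n! .$$
The symbol $\preceq$ denotes coefficientwise domination. Then $[D\Phi]=[\Phi]'$, the bracket is submultiplicative, and $[\Phi_1\circ\Phi_2]\preceq[\Phi_1]\circ[\Phi_2-\Phi_2(\mu)]$. Constants $C$ never depend on $N$ or on the hierarchy.

## 2 Problem formulation

The states of the leader and of follower $i$, $1\le i\le N$, satisfy
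$$
\begin{cases}
dx_0=(A_0x_0+B_0u_0+f_0)\,dt+D_0\,dW_0,\\
dx_i=(Ax_i+f)\,dt+B\,dw_i,\qquad dw_i=u_i\,dt+\sigma R^{-1/2}dW_i,\\
x_0(0)=\xi_0,\quad x_i(0)=\xi,\quad w_i(0)=0 .
\end{cases}\tag{2.1}
$$
Here $\sigma\ge0$, the initial values are deterministic, and the Brownian motions are independent. The path $x_i$ is a continuous affine function of $w_i\in\mathcal W$. With $\hat\mu=\frac1N\sum_i\delta_{w_i}$, the costs are
$$J_0=\mathbb E\Big[\tfrac12\int_0^T\big(\|x_0-\eta_0\|_{Q_0}^2+\|u_0\|_{R_0}^2\big)dt+F_0(\hat\mu,x_0)\Big],\tag{2.2}$$
$$J_i=\mathbb E\Big[\tfrac12\int_0^T\big(\|x_i-\eta\|_{Q}^2+\|u_i\|_{R}^2\big)dt+F(w_i,\hat\mu,x_0)\Big].\tag{2.3}$$
The matrices are constant and $f_0,f,\eta_0,\eta$ are continuous. We call the integral term in (2.3) the *private cost*.

All strategies are decentralized. The leader's control is square integrable and adapted to $W_0$. If $\sigma=0$, follower $i$ chooses $u_i\in L^2(0,T;\mathbb R^d)$. If $\sigma>0$, it chooses, in the weak sense, a progressively measurable feedback $u_i(t,w_i)$ of finite expected energy, and we identify this strategy with the law $\mu_i$ of $w_i$. The paths $x_0,w_1,\dots,w_N$ are independent.

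Let $\mathbb W_\sigma$ be the law of $\sigma R^{-1/2}W_i$. By Föllmer's theorem [8, 16], the admissible laws for $\sigma>0$ are exactly those of finite entropy relative to $\mathbb W_\sigma$, and
$$\tfrac12\,\mathbb E\int_0^T\|u_i\|_R^2\,dt=\sigma^2H(\mu_i|\mathbb W_\sigma).\tag{2.4}$$

A function $G$ of probability measures on $\mathcal W$ is *regular with constant* $C_0$ if there is $G'(\nu,y)$ such that
$$G(\nu')-G(\nu)=\int_0^1\!\!\int G'(\nu+t(\nu'-\nu),y)\,(\nu'-\nu)(dy)\,dt,$$
with $|G|,|G'|\le C_0$ and $|G'(\nu,y)-G'(\nu',y)|\le C_0\|\nu-\nu'\|$. We make the following assumptions.

**(A1)** $Q,Q_0\ge0$ and $R,R_0>0$.

**(A2)** $F(w,\cdot,x_0)$ and $F_0(\cdot,x_0)$ are regular with a common constant $C_0$. These functions and their derivatives are jointly Borel.

**(A3)** $\int[F(w,\nu,x_0)-F(w,\nu',x_0)](\nu-\nu')(dw)\ge0$ for all $\nu,\nu',x_0$.

A *hierarchy* is an ordered partition $(I_1,\dots,I_L)$ of the followers into nonempty tiers. Before time $0$, the leader announces its strategy, then tier $I_L$ does so, and so on down to $I_1$. Members of a tier announce simultaneously. Announcements are public and binding. The case $L=1$ is the order of play in the game of [5]. The case $L=N$ is called the *chain*.

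**Definition 2.1.** Given $u_0$, a *hierarchical equilibrium* assigns a strategy to each follower after every history of earlier announcements, in such a way that after every history no member of the current tier gains by deviating, given the rules of the later tiers. In other words, it is a pure subgame perfect equilibrium.

**Definition 2.2.** Given $u_0$, an *MF equilibrium* is the law $\mu^*$ of a follower's path that is optimal for (2.3) when $\hat\mu$ is frozen at $\mu^*$.

We investigate the following problem.

**(PH):** Determine whether hierarchical equilibria, and the leader's value, converge to their MF counterparts as $N\to\infty$, with no bound on $L$.

**Example 2.1.** Consider producers who abate emissions. Let abatement be a nonconstant continuous affine functional $\ell(w_i)$, for instance a component of $x_i(T)$. For $\sigma=0$, the least private cost of achieving $\ell=a$ is a strictly convex quadratic function of $a$, attained by a unique control. We normalize $\ell$ so that this cost is $a^2/2$ plus a constant.

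Let $\chi$ be truncation to $[-K,K]$. Put $a_i=\chi(\ell(w_i))$ and $m=\frac1N\sum_ia_i$. Every producer enjoys the benefit $g(m)$, that is,
$$F(w,\nu,x_0)=-g\Big(\int\chi\circ\ell\,d\nu\Big).\tag{2.5}$$
For $g\in C^2$ this coupling satisfies (A2) and (A3). In the MF equilibrium each producer minimizes its private cost, so $m=0$ when $\sigma=0$.

## 3 Stackelberg MF hierarchies with idiosyncratic noise

### 3.1 Hierarchical game for the $N$ followers

**Theorem 3.1.** *Assume (A1)–(A3) and $\sigma>0$. For every $u_0$ there is a unique MF equilibrium $\mu^*$. There are $N_0$ and $C$, depending only on $C_0/\sigma^2$, such that for every $u_0$, every $N\ge N_0$ and every hierarchy, there is a unique hierarchical equilibrium. The strategies announced in it satisfy*
$$\max_{1\le i\le N}\Big\|\log\frac{d\mu_i}{d\mu^*}\Big\|_\infty\le\frac CN .$$

We begin by de-aggregating the costs. Fix $u_0$ and write $F(w,\nu)$ for $\sigma^{-2}\mathbb E F(w,\nu,x_0)$. Let $\pi$ be the probability measure proportional to $\exp(-\frac1{2\sigma^2}\int_0^T\|x-\eta\|_Q^2dt)\,\mathbb W_\sigma$.

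We identify measures with their densities in $L^1=L^1(\pi)$. Let $\mathcal D$ be the set of probability densities and $L^1_0$ the subspace of functions with zero integral. On $(L^1_0)^N$ we use the norm $\|\zeta\|=\sum_j\|\zeta_j\|$, and $\iota_i$ is the inclusion of the $i$th factor.

By (2.4), follower $i$ minimizes
$$H(\mu_i|\pi)+\langle\phi_i(\mu),\mu_i\rangle,\qquad \phi_i(\mu)(w_i):=\int F(w_i,\hat\mu)\prod_{j\ne i}\mu_j(dw_j).\tag{3.1}$$
The $L^\infty$-valued map $\phi_i$ does not depend on $\mu_i$ and is affine in each other $\mu_j$. It is defined for all signed densities of mass one.

**Lemma 3.1.** *At each $\mu\in\mathcal D^N$ the following hold, with constants depending only on $C_0/\sigma^2$.*

*(i) $[\phi_i-\phi_i(\mu)]\preceq\alpha(\rho):=C_1\rho/N+C_1(e^\rho-1)/N^2$.*

*(ii) There is $\mathcal K:L^1_0\to L^\infty$, independent of $i$, with $\|\mathcal K\|\le C_0/\sigma^2$ and $\langle\mathcal K\,\cdot,\cdot\rangle\ge0$, such that*
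$$\Big\|D\phi_i\,\zeta-\frac1N\mathcal K\sum_j\zeta_j\Big\|\le\frac C{N^2}\|\zeta\|+\frac CN\|\zeta_i\| .$$

*(iii) $\|\phi_i(\mu)-F(\cdot,\bar\mu)\|_\infty\le C/N$, where $\bar\mu=\frac1N\sum_j\mu_j$.*

*Proof.* By (A2), moving one atom of $\hat\mu$ from $y'$ to $y$ changes $F(w,\hat\mu)$ by
$$N^{-1}\big[F'(w,\hat\mu,y)-F'(w,\hat\mu,y')\big]+O(N^{-2}).\tag{3.2}$$
Moving a second atom changes this increment by $O(N^{-2})$.

An $n$th derivative of $\phi_i$ is a sum of integrals in which $n$ distinct factors $\mu_j$ are replaced by measures of mass zero. In such an integral, $F$ may be replaced by its difference in one of those variables, or in two of them if $n\ge2$. Hence $\|D\phi_i\|\le C_1/N$ and $\|D^n\phi_i\|\le C_1/N^2$ for all $n\ge2$. This is (i).

Let $\mathcal K$ have kernel $\mathbb EF'(w,\hat\mu,y)$, with $\hat\mu$ sampled from $\bigotimes_j\mu_j$. The estimate in (ii) follows from (3.2), since resampling the $i$th atom changes $F'$ by $O(1/N)$. For positivity, apply (A3) to $(1-t)\hat\mu+t\nu$ and $(1-t)\hat\mu+t\nu'$, divide by $t^2$, let $t\to0$ and take expectations.

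For (iii), replace $\delta_{w_j}$ by $\mu_j$, one index at a time. For $j\ne i$, the first-order term of the expansion about the measure containing $\mu_j$ has mean zero, so the error is $O(N^{-2})$. For $j=i$ it is $O(N^{-1})$. ∎

Define the Gibbs map $S(\phi)=e^{-\phi}/\int e^{-\phi}d\pi$. Its derivative is
$$DS(\phi)\psi=-\big(\psi-\langle\psi,S(\phi)\rangle\big)S(\phi),$$
so $S:L^\infty\to L^1$ is 1-Lipschitz. The Nash best response is $\Phi_i^0=S(\phi_i)$. Put $\kappa=2(1+C_0/\sigma^2)$.

**Lemma 3.2.** *For large $N$, we have $\|(I-tPD\Phi^0(\mu))^{-1}\|\le\kappa$ for all $\mu\in\mathcal D^N$, $t\in[0,1]$ and coordinate projections $P$.*

*Proof.* Let $i$ range over the coordinates retained by $P$, and put $\nu_i=\Phi_i^0(\mu)$. Let $\mathcal H$ be the Hilbert space of families $\psi=(\psi_i)$ with $\int\psi_id\nu_i=0$ and squared norm $\frac1N\sum_i\int\psi_i^2d\nu_i$. Define
$$(U\psi)_i=\frac{\psi_i\nu_i}N,\qquad (V\zeta)_i=\mathcal K\sum_j\zeta_j-\Big\langle\mathcal K\sum_j\zeta_j,\nu_i\Big\rangle,$$
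the other coordinates of $U\psi$ being zero. Then $\|U\|\le1$ and $\|V\|\le C_0/\sigma^2$. Summing Lemma 3.1(ii) over $i$ gives $\|PD\Phi^0+UV\|\le C/N$.

With $\bar\zeta=\sum_i(U\psi)_i$, we have $\langle VU\psi,\psi\rangle_{\mathcal H}=\langle\mathcal K\bar\zeta,\bar\zeta\rangle\ge0$. By the Lax–Milgram theorem, $\|(I+tVU)^{-1}\|\le1$. Therefore
$$(I+tUV)^{-1}=I-tU(I+tVU)^{-1}V$$
has norm at most $\kappa/2$. A Neumann series absorbs the error $C/N$. ∎

The next lemma controls the loss of derivatives. It will also be used in Section 4.

**Lemma 3.3.** *Let $e_0(\rho)$ and $\Psi(\rho,z)$ be power series with nonnegative coefficients. Suppose that $\lambda,\delta>0$ satisfy*
$$e_0(2\lambda)\le\delta/4,\qquad\Psi(4\lambda,\delta)\le\lambda\delta/2 .$$
*Let $\theta_k>0$ with $\sum_k\theta_k\le1$, and define $e_k=e_{k-1}+\theta_k\frac d{d\rho}\Psi(\rho,e_{k-1}(\rho))$. Then for every $k$,*
$$e_k(\lambda)\le e_0(2\lambda)+\partial_\rho\Psi(2\lambda,\delta/2)\le\delta/2 .$$

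*Proof.* By convexity in each variable, on $[0,2\lambda]\times[0,\delta/2]$ we have $\partial_z\Psi\le\lambda$ and $\partial_\rho\Psi\le a:=\partial_\rho\Psi(2\lambda,\delta/2)\le\delta/4$. Put $t_k=\theta_1+\dots+\theta_k$ and $\rho_k=(2-t_k)\lambda$. Assume inductively that $e_{k-1}(\rho_{k-1})\le e_0(2\lambda)+t_{k-1}a$. Since $e_{k-1}$ is convex,
$$e_k(\rho_k)\le e_{k-1}(\rho_k)+\theta_k\lambda e_{k-1}'(\rho_k)+\theta_ka\le e_{k-1}(\rho_{k-1})+\theta_ka .$$
This closes the induction, and $\rho_k\ge\lambda$. ∎

A follower with later tiers below it anticipates that its announcement changes $\phi_i$ through some operator $\Lambda:L^1_0\to L^\infty$. Define $\Lambda^*\nu\in L^\infty$ by $\langle\Lambda^*\nu,\zeta\rangle=\langle\Lambda(\zeta-\langle1,\zeta\rangle),\nu\rangle$ for $\zeta\in L^1$. For small $\Lambda$, let $\hat S(\phi,\Lambda)$ be the solution of
$$\nu=S(\phi+\Lambda^*\nu).\tag{3.3}$$

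This map is analytic, uniformly in $\phi$. Indeed, for real $\phi$, the map $\psi\mapsto S(\phi+\psi)=S(\phi)e^{-\psi}/\langle e^{-\psi},S(\phi)\rangle$ is holomorphic and bounded by $2$ for complex $\|\psi\|_\infty<1/4$. For complex $\psi,\Lambda$ smaller than an absolute constant, $\nu\mapsto S(\phi+\psi+\Lambda^*\nu)$ is therefore a contraction of the ball of radius $2$. Its fixed point is holomorphic in $(\psi,\Lambda)$.

By Cauchy's estimates, there are absolute constants $\epsilon_0,c_0>0$ with the following property. At every real $(\phi,\Lambda)$ with $\|\Lambda\|\le\epsilon_0$, equation (3.3) has a unique solution in $\mathcal D$, and
$$[\hat S](t)\preceq\varsigma(t):=2/(1-c_0t).\tag{3.4}$$

Let $P_k$ project onto the coordinates in $I_1\cup\dots\cup I_k$, with $P_0=0$. Recursively, for $i\in I_k$, define
$$\Lambda_i=D\phi_i\,(I-P_{k-1}D\Phi)^{-1}\iota_i,\qquad\Phi_i=\hat S(\phi_i,\Lambda_i).\tag{3.5}$$
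The right sides involve only components of $\Phi$ from later tiers, which are already defined.

**Lemma 3.4.** *For large $N$, uniformly in the hierarchy, (3.5) defines smooth maps near $\mathcal D^N$. On $\mathcal D^N$, for all $k$, $i$ and $t\in[0,1]$,*
$$\|(I-tP_kD\Phi)^{-1}\|\le2\kappa,\qquad\|\Lambda_i\|+\|D\Lambda_i\|\le C/N.\tag{3.6}$$

*Proof.* Set $\delta=1/(2\kappa)$, $\theta_k=|I_k|/N$, and
$$v(\rho,z)=\frac{\kappa\alpha'(\rho)}{1-\kappa z},\qquad\Psi=Nv\,\varsigma'(\alpha+v),\qquad e_0=N\big[(\varsigma\circ\alpha)'-(\varsigma\circ\alpha)'(0)\big].$$
For each fixed $\rho$, as $N\to\infty$, we have $e_0(\rho)\to0$ and $\Psi(\rho,\delta)\to2\kappa C_1\varsigma'(0)$. The last limit does not depend on $\rho$. Choose $\lambda$ with $\lambda\delta/2=2\kappa C_1\varsigma'(0)+1$. For large $N$, Lemma 3.3 gives $e_k(\lambda)\le\delta/2$ for all $k$.

We claim that at each base point $\mu\in\mathcal D^N$,
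$$\big[P_k(D\Phi-D\Phi^0(\mu))\big]\preceq e_0+\sum_{i\in I_1\cup\dots\cup I_k}[\Phi_i-\Phi_i^0]'\preceq e_k.\tag{3.7}$$
The first domination follows from $[\Phi_i^0]\preceq\varsigma\circ\alpha$. We prove the second by induction, the case $k=0$ being trivial.

Assume (3.7) for $k-1$. Lemma 3.2 and a Neumann series show that $I-P_{k-1}D\Phi$ is invertible near $\mu$, and that the bracket of its inverse is dominated by $\kappa/(1-\kappa e_{k-1})$. Hence, for $i\in I_k$,
$$[\Lambda_i]\preceq v(\rho,e_{k-1}(\rho)).\tag{3.8}$$
In particular $\|\Lambda_i(\mu)\|<\epsilon_0$ for large $N$, so $\Phi_i$ is defined. From
$$\Phi_i-\Phi_i^0=\int_0^1D\hat S(\phi_i,t\Lambda_i)(0,\Lambda_i)\,dt$$
and (3.4), we obtain $[\Phi_i-\Phi_i^0]\preceq N^{-1}\Psi(\rho,e_{k-1}(\rho))$. Differentiating and summing over $I_k$ proves (3.7).

The constant term of (3.7) is at most $1/(4\kappa)$. Together with Lemma 3.2, this gives the first bound in (3.6). Evaluating (3.8) at $\rho=\lambda$ gives the second. ∎

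*Proof of Theorem 3.1.* **Step 1: the first-order system.** Fix $k$ and arbitrary densities for the followers outside $I_1\cup\dots\cup I_k$. We show that
$$\mu_i=\Phi_i(\mu),\qquad i\in I_1\cup\dots\cup I_k,\tag{3.9}$$
has exactly one solution in $\mathcal D^N$.

Consider the systems $\mu_i=(1-t)\mathbf 1+t\Phi_i(\mu)$ for $0\le t\le1$. By (3.6) and the implicit function theorem, every solution lies on a locally unique branch. The branch stays in $\mathcal D^N$, because $\Phi_i$ takes values in $\mathcal D$, and its speed is at most $4\kappa N$. Since $\mathcal D^N$ is complete, each branch extends to $[0,1]$, and two branches that meet coincide. There is exactly one solution at $t=0$, hence exactly one at $t=1$.

The solution is continuously differentiable in each fixed density $\mu_j$, with derivative $(I-P_kD\Phi)^{-1}\iota_j$.

**Step 2: global optimality.** We show by induction on $k$ that (3.9) is the unique equilibrium continuation when $k$ tiers remain. Let $i\in I_k$, and fix the earlier announcements and those of the rest of $I_k$. If $i$ announces $\nu$, the induction hypothesis determines the complete profile $\mu(\nu)$. Its cost is $H(\nu|\pi)+\Gamma(\nu)$, where $\Gamma(\nu)=\langle\phi_i(\mu(\nu)),\nu\rangle$.

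By Step 1 and (3.5), the derivative of $\Gamma$ is
$$\gamma(\nu)=\phi_i(\mu(\nu))+\Lambda_i(\mu(\nu))^*\nu .$$
By Lemma 3.1(i) and (3.6), $\gamma$ is $C/N$-Lipschitz on $\mathcal D$. For large $N$, the map $S\circ\gamma$ thus has a unique fixed point $\nu^*$. The cost of any $\nu$ exceeds that of $\nu^*$ by
$$H(\nu|\nu^*)+\Gamma(\nu)-\Gamma(\nu^*)-\langle\gamma(\nu^*),\nu-\nu^*\rangle\ge\Big(\frac12-\frac CN\Big)\|\nu-\nu^*\|^2 .$$
So $\nu$ is a best response if and only if $\nu=S(\gamma(\nu))$, which by (3.3) means $\nu=\Phi_i(\mu(\nu))$. The Nash equilibria of tier $I_k$ therefore correspond exactly to the solutions of (3.9). This proves existence and uniqueness.

**Step 3: convergence.** Suppose that $\nu=S(F(\cdot,\nu)+\psi)$ and $\nu'=S(F(\cdot,\nu')+\psi')$. Pinsker's inequality gives
$$\|\nu-\nu'\|^2\le H(\nu|\nu')+H(\nu'|\nu)=-\big\langle F(\cdot,\nu)-F(\cdot,\nu')+\psi-\psi',\nu-\nu'\big\rangle .$$
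By (A3), it follows that
$$\|\nu-\nu'\|\le\|\psi-\psi'\|_\infty.\tag{3.10}$$

In equilibrium, Lemma 3.1(iii) and (3.6) give $\mu_i=S(F(\cdot,\bar\mu)+\psi_i)$ with $\|\psi_i\|_\infty\le C/N$. Hence $\nu^N:=S(F(\cdot,\bar\mu))$ is within $C/N$ of $\bar\mu$, and $\nu^N=S(F(\cdot,\nu^N)+O(1/N))$.

By (3.10), $(\nu^N)$ is a Cauchy sequence. Its limit $\mu^*$ is the unique solution of $\mu^*=S(F(\cdot,\mu^*))$, which is the MF equilibrium condition, and $\|\nu^N-\mu^*\|\le C/N$. Thus $\mu_i=S(F(\cdot,\mu^*)+O(1/N))$ for every $i$, which is the stated bound. ∎

### 3.2 Optimal strategy of the leader

Let $J_0^N(u_0)$ be the leader's cost under the hierarchical equilibrium. Let $J_0^\infty(u_0)$ be (2.2) with $\hat\mu$ replaced by the MF equilibrium associated with $u_0$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, there is $C$ such that $\sup_{u_0}|J_0^N(u_0)-J_0^\infty(u_0)|\le C/N$ for all $N\ge N_0$ and all hierarchies. In particular, the optimal values differ by at most $C/N$, and an $\varepsilon$-optimal strategy for $J_0^\infty$ is $(\varepsilon+2C/N)$-optimal against every hierarchy.*

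*Proof.* The argument for Lemma 3.1(iii) gives $|\mathbb EF_0(\hat\mu,x_0)-\mathbb EF_0(\bar\mu,x_0)|\le C/N$. Theorem 3.1 gives $\|\bar\mu-\mu^*\|\le C/N$. Both bounds are uniform in $u_0$, and $F_0$ is Lipschitz in the measure. ∎

**Remark 3.1.** Noise provides coordinates, namely the laws $\mu_i$, in which the private cost is strongly convex and the coupling is affine in each agent. This is why two derivatives of $F$ control all derivatives in Lemma 3.1(i).

## 4 Stackelberg MF hierarchies without noise

### 4.1 Hierarchical game for the $N$ followers

Let $\mathcal G$ be the set of $g\in C^\infty(\mathbb R)$ with $g(0)=0$, with bounded derivatives of every positive order, and with
$$\beta:=\inf g'>0,\qquad b:=\sup g'<K/2 .$$
With the seminorms $\sup|g^{(n)}|$, $n\ge1$, it is an open subset of a Fréchet space, hence a Baire space. Throughout this section we assume (A1) and the following.

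**(A4)** $\sigma=0$, the hierarchy is the chain, and $F$ is given by (2.5) with $g\in\mathcal G$.

Put $h=1/N$. If the earlier announcements have $h\sum a_j=y$ and the next follower contributes $a$, we say that it moves from $y$ to $z=y+ha$. Set $M_0(y)=y$ and, for $1\le k\le N$,
$$\Pi_k(y,z)=g(M_{k-1}(z))-\frac{(z-y)^2}{2h^2},\qquad M_k(y)=M_{k-1}(z_k(y)),\tag{4.1}$$
where $z_k(y)$ is the largest maximizer of $\Pi_k(y,\cdot)$ on $\mathbb R$. Thus $M_k(y)$ is the final average when $k$ followers remain. We write $m_N$ for the final average in an arbitrary hierarchical equilibrium.

**Lemma 4.1.** *(i) $M_k$ is well defined, nondecreasing and right-continuous, and $y\le M_k(y)\le y+2bhk$. Every maximizer $z$ of $\Pi_k(y,\cdot)$ satisfies $y\le z\le y+2bh$ and $M_k(y-)\le M_{k-1}(z)\le M_k(y)$.*

*(ii) Hierarchical equilibria exist. In each of them, after every history, the next follower uses the cheapest control to move to a maximizer $z$ of $\Pi_k(y,\cdot)$, and the final average is $M_{k-1}(z)$. In particular, $M_N(0-)\le m_N\le M_N(0)$.*

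*(iii) For fixed $N$, $M_N(0)$ is upper semicontinuous and $M_N(0-)$ is lower semicontinuous in $g\in\mathcal G$.*

*Proof.* Each part is an induction on $k$.

(i) The function $\Pi_k(y,\cdot)$ is upper semicontinuous and tends to $-\infty$ at both ends, so it has a largest maximizer. Any maximizer $z=y+ha$ has $a\ge0$ by monotonicity. Comparison with $z=y$ gives $a^2/2\le bh(a+2b(k-1))$, which forces $a\le2b$.

If $z,z'$ are maximizers at $y<y'$, adding the two optimality inequalities gives $(z-z')(y'-y)\le0$, so $z\le z'$. If $y_n\downarrow y$, then $z_k(y_n)$ decreases to a maximizer at $y$ that is at least $z_k(y)$, hence equal to it. These facts give (i).

(ii) The rules $z_k$ form an equilibrium. In any equilibrium, by induction and (i), a move to $z$ produces a final average in $[M_{k-1}(z-),M_{k-1}(z)]$. It therefore pays at most $\Pi_k(y,z)$. Moves slightly beyond $z_k(y)$ are feasible because $K>2b$, and their payoffs approach $\max\Pi_k(y,\cdot)$. The equilibrium move must attain this maximum, and the claim follows because $g$ is strictly increasing.

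(iii) We show that if $g_n\to g$ and $y_n\to y$, then every limit point $m$ of $M_k^{g_n}(y_n)$ lies in $[M_k(y-),M_k(y)]$. Pass to a subsequence along which the corresponding maximizers converge to some $z$. By induction, $m\le M_{k-1}(z)$. Comparison with moves slightly beyond $z_k(y)$ gives
$$g(m)-\frac{(z-y)^2}{2h^2}\ge\max\Pi_k(y,\cdot).$$
So $z$ is a maximizer and $m=M_{k-1}(z)$, and (i) applies. Finally take $y_n=0$ and $y_n=-1/n$. ∎

We say that $g$ is of *Gevrey class* $s$ if $\sup|g^{(n)}|\le C^nn!^s$ for all $n\ge1$. For $J=\mathbb R$ or a half-line $J=[r,\infty)$, define its *type*
$$\tau_J(g)=\limsup_{n\to\infty}\Big(\sup_J|g^{(n)}|\,/\,n!^2\Big)^{1/n}.\tag{4.2}$$
The type is finite in class $2$ and zero in every class $s<2$.

**Lemma 4.2.** *Suppose that $40\,b\,\tau_J(g)<1$. For large $N$, the recursion*
$$Y_0(v)=v,\qquad Y_k=Y_{k-1}-h^2g'/Y_{k-1}'\tag{4.3}$$
*defines smooth functions on $J$ with $|Y_k'-1|\le Ch$ and $|Y_k''|\le C$ for $k\le N$. For $y\in J$, the function $\Pi_k(y,\cdot)$ has exactly one critical point in $J$, and $M_k(y)=Y_k^{-1}(y)\le y+2bh$.*

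*Proof.* Fix $v\in J$ and put $q_k(\rho)=Y_k'(v+h\rho)-1$. Then
$$q_k=q_{k-1}-h\frac d{d\rho}\,\frac{g'(v+h\rho)}{1+q_{k-1}} .$$
Define
$$\alpha(\rho)=\sum_{n=0}^{N+1}\sup_J|g^{(n+1)}|\frac{(h\rho)^n}{n!},\qquad\Psi(\rho,z)=\frac{\alpha(\rho)}{1-z},$$
and take $e_0=0$, $\theta_k=h$, $\delta=1/2$, $\lambda=10b$.

Choose $\tau>\tau_J(g)$ with $4\lambda\tau<1$. We have $\sup_J|g^{(n+1)}|\le C\tau^nn!^2$, and $n!h^n\le2h$ for $1\le n\le N+1$. Therefore $\alpha(4\lambda)-\alpha(0)\le Ch$, while $\alpha(0)\le b$. For large $N$, Lemma 3.3 applies and gives $e_k(\lambda)\le2\alpha'(2\lambda)\le Ch$.

By induction, the Taylor coefficients of $q_k$ of order at most $N+1-k$ are bounded in absolute value by those of $e_k$. In particular $Y_k'>0$ on $J$, so the recursion continues. Orders $0$ and $1$ give the stated bounds. Each $Y_k$ is thus an increasing diffeomorphism of $J$ onto an interval containing $J$.

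If $M_{k-1}=Y_{k-1}^{-1}$ on $J$, then wherever $Y_{k-1}(v)\in J$,
$$\frac d{dv}\Pi_k(y,Y_{k-1}(v))=h^{-2}Y_{k-1}'(v)\,\big(y-Y_k(v)\big).$$
Maximizers lie in $[y,\infty)\subset J$, so $M_k(y)=Y_k^{-1}(y)$. The last bound follows from $0\le Y_{k-1}-Y_k\le2bh^2$. ∎

**Theorem 4.1.** *Assume (A1), (A4) and $40\,b\,\tau_{\mathbb R}(g)<1$. This includes every $g\in\mathcal G$ of Gevrey class $s<2$. For large $N$ the hierarchical equilibrium is unique, and every follower contributes $g'(0)/N+O(N^{-2})$. In particular, $m_N\to0$.*

*Proof.* Uniqueness and $0\le m_N\le2bh$ follow from Lemmas 4.1(ii) and 4.2. The $k$th follower from the end contributes $(Y_{k-1}(m_N)-Y_k(m_N))/h=hg'(m_N)/Y_{k-1}'(m_N)$. ∎

### 4.2 Failure of the MF limit

For $r\ge0$, define
$$\Theta_g(r)=\int_0^r\frac{dy}{\sqrt{2(g(r)-g(y))}} .\tag{4.4}$$
This function is continuous in $(g,r)$, and $\sqrt{2r/b}\le\Theta_g(r)\le\sqrt{2r/\beta}$.

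The next result shows that an exponentially small increase of the benefit just above $r$ forces the average up to $r$. The maps $M_k$ may now be discontinuous, so the proof uses a comparison argument.

**Proposition 4.1.** *Let $g,\bar g\in\mathcal G$ agree on $(-\infty,r]$, where $r>0$. Suppose that $\tau_{\mathbb R}(\bar g)=0$ and that $\beta,b>0$ are common bounds, $\beta\le g',\bar g'\le b$. Let $\delta>0$ satisfy*
$$\Theta_{\bar g}(r)+4\delta(b+24)/\beta<1,\tag{4.5}$$
*and suppose that $(g-\bar g)(r+\delta/N)\ge e^{-\delta N}$ for all large $N$. Then, in the game with benefit $g$, $m_N\ge r$ for all large $N$.*

*Proof.* Bars denote objects associated with $\bar g$, to which Lemma 4.2 applies. Define the thresholds
$$X_k(v)=\min\{y:g(M_k(y))\ge\bar g(v)\},\qquad d_k=\bar Y_k(r)-X_k(r).$$
Each $X_k$ is nondecreasing and left-continuous. By Lemma 4.1(ii), it suffices to prove $X_N(r)<0$.

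**Step 1: outcomes below $r$ are unperturbed.** We claim that $M_k(y)<r$ implies $M_k(y)=\bar M_k(y)$. In that case $z_k(y)$ lies in the open half-line $\{M_{k-1}<r\}$, on which $\Pi_k(y,\cdot)=\bar\Pi_k(y,\cdot)$ by induction. It is therefore the unique critical point of $\bar\Pi_k(y,\cdot)$, which proves the claim. Consequently,
$$X_k(v)=\min\{\bar Y_k(v),X_k(r)\}\qquad(v\le r).\tag{4.6}$$

**Step 2: comparison.** Let $Z$ be smooth with $Z'>0$, and suppose that $Z^+:=Z-h^2\bar g'/Z'$ is nondecreasing. Suppose that $Z-X_k$ attains its maximum $G$ over $(-\infty,v]$ at $v$. We claim that
$$Z^+(v)-X_{k+1}(v)\ge G.\tag{4.7}$$

Put $y=Z^+(v)-G$ and
$$\omega(t)=\bar g(t)-\frac{(Z(t)-Z^+(v))_+^2}{2h^2}.$$
For $t\le v$ we have $(Z(t)-Z^+(v))_+\le Z(t)-Z^+(t)=h^2\bar g'(t)/Z'(t)$. Hence $\omega'(t)\ge0$.

Given $z<X_k(v)$, define $t<v$ by $\bar g(t)=g(M_k(z))$. Then $z\ge X_k(t)\ge Z(t)-G$, and so
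$$\Pi_{k+1}(y,z)\le\omega(t)\le\omega(v)\le\Pi_{k+1}(y,X_k(v)).$$
The largest maximizer is therefore at least $X_k(v)$. This gives $X_{k+1}(v)\le y$, which is (4.7).

**Step 3: $d_k$ reaches order $1/N$.** Put $v_1=r+\delta h$ and $\gamma=\beta/(4b)$. Define the barriers $Z_k=\bar Y_k-\varphi_k$, where
$$\varphi_k(v)=\frac{bh^2}8\log\Big(1+\exp\Big(\frac{v-v_1}{bh^2}+\gamma k-\delta N\Big)\Big).$$
Direct differentiation gives
$$0<\varphi_k'\le\frac18,\qquad0<\varphi_k''\le\frac1{32bh^2},\qquad\varphi_{k+1}-\varphi_k\le bh^2\gamma e^\gamma\varphi_k'\le\frac\beta2h^2\varphi_k' .$$
For large $N$, Lemma 4.2 now yields $Z_k'\ge3/4$ and
$$(Z_k^+)'=Z_k'-\frac{h^2\bar g''}{Z_k'}+\frac{h^2\bar g'Z_k''}{(Z_k')^2}\ge\frac34-\frac1{18}-Ch^2>0 .$$
By (4.3), we also have
$$Z_{k+1}-Z_k^+=\frac{h^2\bar g'\varphi_k'}{\bar Y_k'Z_k'}-(\varphi_{k+1}-\varphi_k)\ge0.\tag{4.8}$$

Let $G_k=\sup_{v\le v_1}(Z_k-X_k)(v)$. The hypothesis on $g-\bar g$ gives
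$$G_0\ge v_1-X_0(v_1)-\varphi_0(v_1)\ge e^{-\delta N}\Big(\frac1b-\frac{bh^2}8\Big)>0 .$$
The function $Z_k-X_k$ is upper semicontinuous, and by (4.6) it is negative for very negative $v$. A positive supremum is therefore attained. Then (4.7) and (4.8) give $G_{k+1}\ge G_k$. Hence $G_k>0$ for all $k\le N$.

Choose $v\le v_1$ with $X_k(v)<Z_k(v)$. If $v\le r$, then (4.6) forces $X_k(v)=X_k(r)$. If $v>r$, monotonicity gives $X_k(v)\ge X_k(r)$. In both cases $X_k(r)<Z_k(v_1)$, and thus
$$d_k>\bar Y_k(r)-\bar Y_k(v_1)+\varphi_k(v_1)\ge-2\delta h+\frac{bh^2}8(\gamma k-\delta N).$$
It follows that $d_k\ge\delta h$ for all $k$ between $k_0:=\lceil4\delta(b+24)N/\beta\rceil$ and $N$.

**Step 4: $d_k$ reaches order one.** Let $\Delta(d)=\bar g(r)-\bar g(r-d)$, so that $\beta d\le\Delta(d)\le bd$. Let $k_0\le k<N$. For $z<X_k(r)$, Step 1 and $|\bar Y_k'-1|\le Ch$ give
$$g(M_k(z))\le\bar g(r)-(1-Ch)\Delta(d_k).$$
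On the other hand, $g(M_k(X_k(r)))\ge\bar g(r)$. So from
$$y=X_k(r)-h\sqrt{2(1-Ch)\Delta(d_k)},$$
the move to $X_k(r)$ is at least as good as any smaller move. Hence $X_{k+1}(r)\le y$.

Since $\bar Y_{k+1}\ge\bar Y_k-2bh^2$ and $\Delta(d_k)\ge\beta\delta h$, we obtain
$$d_{k+1}\ge d_k+(1-C\sqrt h)\,h\sqrt{2\Delta(d_k)} .$$
On the interval $[d_k,\,d_k+h\sqrt{2\Delta(d_k)}]$ we have $\Delta\le(1+C\sqrt h)\Delta(d_k)$. Therefore $\int_{d_k}^{d_{k+1}}(2\Delta)^{-1/2}\ge(1-C\sqrt h)h$. Summing and using (4.5), for large $N$,
$$\int_0^{d_N}(2\Delta)^{-1/2}\ge(1-C\sqrt h)(1-k_0h)>\Theta_{\bar g}(r)=\int_0^r(2\Delta)^{-1/2}.$$
Thus $d_N>r\ge\bar Y_N(r)$, which means $X_N(r)<0$. ∎

For $p,c>0$, let $\psi_{p,c}(t)=\exp(-ct^{-p})$ for $t>0$, and $\psi_{p,c}(t)=0$ for $t\le0$.

**Theorem 4.2.** *Assume (A1) and (A4). Let $\bar g\in\mathcal G$ have $\tau_{\mathbb R}(\bar g)=0$, and let $r>0$ satisfy $\Theta_{\bar g}(r)<1$. Let*
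$$g=\bar g+\varepsilon\,\psi_{p,c}(\cdot-r),$$
*where $\varepsilon>0$ is any number for which $g\in\mathcal G$. The perturbation is of Gevrey class $1+1/p$. There is $c_*>0$, depending only on $\bar g$, $r$ and $K$, such that for every choice of hierarchical equilibria:*

*(i) if $p>1$, or if $p=1$ and $c\ge80K$, then $m_N\to0$;*

*(ii) if $p<1$, or if $p=1$ and $c<c_*$, then $m_N\to r$.*

*Proof.* Choose $\vartheta\in(0,1/2]$ such that $\operatorname{Re}z^{-p}\ge t^{-p}/2$ on the complex disc $|z-t|\le\vartheta t$. For $p=1$ we may take $\vartheta=1/2$. Cauchy's estimate and the inequality $x^ne^{-ax}\le n!/a^n$ give
$$|\psi_{p,c}^{(n)}(t)|\le n!\,(\vartheta t)^{-n}e^{-ct^{-p}/2}\le\vartheta^{-n}\Big(\frac2{cp}\Big)^{n/p}n!^{1+1/p}.\tag{4.9}$$
So $\tau_{\mathbb R}(g)=0$ if $p>1$, and $\tau_{\mathbb R}(g)\le4/c$ if $p=1$. Theorem 4.1 gives (i).

For (ii), choose $\delta$ satisfying (4.5) with the bounds $\beta=\inf\bar g'$ and $b=K/2$, and put $c_*=\delta^2$. In both cases of (ii), $\varepsilon\exp(-c(N/\delta)^p)\ge e^{-\delta N}$ for large $N$. Proposition 4.1 gives $m_N\ge r$.

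For any $r'>r$, the first inequality in (4.9) shows that $\tau_{[r',\infty)}(g)=0$. By Lemmas 4.1 and 4.2, $m_N\le M_N(r')\le r'+Kh$ for large $N$. Hence $m_N\to r$. ∎

**Remark 4.1.** The exponent $2$ has a heuristic explanation. For $g(m)=m$, the linearization of (4.3) multiplies a mode of frequency $\omega$ by $1+\mathrm i\omega/N^2$ at each step. Frequencies of order $N^2$ are thus amplified by $e^{cN}$, which is exponential in $\sqrt\omega$. Gevrey class $2$ corresponds to Fourier decay at exactly this rate.

### 4.3 Limit points for generic benefits

**Theorem 4.3.** *Assume (A1) and (A4), and put $\mathcal S(g)=\{r\ge0:\Theta_g(r)\le1\}$. For every $g\in\mathcal G$, all limit points of $(m_N)$ lie in $\mathcal S(g)$. For $g$ in a residual subset of $\mathcal G$, and for every choice of hierarchical equilibria, the set of limit points equals $\mathcal S(g)$. In particular it then contains $[0,\beta/2]$.*

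*Proof.* Let $0=y_N\le\dots\le y_0=m_N$ be an equilibrium path. Each follower could contribute zero, so Lemma 4.1 gives
$$y_{k-1}-y_k\le h\sqrt{2(g(m_N)-g(y_k))} .$$
For $y\in[y_k,y_{k-1}]$ we have $g(y)-g(y_k)\le2b^2h$. Summing over the $N$ intervals gives
$$\int_0^{m_N}\big[2(g(m_N)-g(y)+2b^2h)\big]^{-1/2}dy\le1 .$$
Fatou's lemma proves the first assertion.

For rational $r>0$ and $n\ge1$, let $\mathcal O_{r,n}$ be the set of $g$ such that, for some $N\ge n$,
$$r-1/n<M_N(0-)\le M_N(0)<r+1/n .$$
It is open by Lemma 4.1(iii). Functions of type zero are dense in $\mathcal G$, as one sees by convolving $g'$ with a Gaussian. Apply Theorem 4.2(ii) to such functions, with $p=1/2$ and small $\varepsilon$. Its proof bounds both $M_N(0-)$ and $M_N(0)$. Hence $\mathcal O_{r,n}$ is dense in the open set $\{g:\Theta_g(r)<1\}$.

The sets $\{g:\Theta_g(r)<1\}\setminus\mathcal O_{r,n}$ are therefore nowhere dense. For $g$ outside their countable union, the limit points include the closure of $\{r\ge0:\Theta_g(r)<1\}$.

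This closure equals $\mathcal S(g)$ unless $\min_J\Theta_g=1$ for some compact interval $J$ with rational endpoints. For each $J$, that condition defines a closed set of $g$. It has empty interior, because $\Theta_{tg}=t^{-1/2}\Theta_g$. Removing these countably many sets completes the proof. ∎

## 5 An explicit example

Consider Example 2.1 with $dx_i=u_i\,dt+\sigma\,dW_i$ on $[0,1]$, $x_i(0)=0$, $Q=0$, $R=1$, $\ell=x_i(1)$ and $K=3$. The LQ benefit $\bar g(m)=m$ has $\Theta_{\bar g}(r)=\sqrt{2r}$. Fix any $r\in(0,1/2)$ and a small $\varepsilon>0$, and take
$$g(m)=m+\varepsilon\,\psi_{p,1}(m-r).$$
The expected average abatement behaves as follows.

| Organization of the followers | Noise | Average as $N\to\infty$ |
|---|---|---|
| Simultaneous Nash game | $\sigma=0$ | $0$ |
| Any hierarchy | $\sigma>0$ | $0$ |
| Chain, $p>1$ | $\sigma=0$ | $0$ |
| Chain, $p<1$ | $\sigma=0$ | $r$ |
| Team | $\sigma=0$ | $1+O(\varepsilon)$ |

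The first and last rows follow from the first-order conditions $a_i=g'(m)/N$ and $a_i=g'(m)$. The second row is Theorem 3.1, since here $\mu^*=\mathbb W_\sigma$. The other two rows are Theorem 4.2.

A noiseless chain of selfish followers can thus settle anywhere in the first half of the way from the game solution to the team solution. The point is selected by a perturbation that is arbitrarily small in $C^\infty$. For $p<1$, the limit at $\sigma=0$ differs from the limit at every $\sigma>0$. If the leader is a regulator with $F_0=-m$, the MF approximation of its value has error $O(1/N)$ with noise, and an error tending to $r$ without noise.

## 6 Conclusions

For bounded, regular, monotone couplings, matched idiosyncratic noise makes the order of commitment irrelevant up to $O(1/N)$, however deep the hierarchy. In the noiseless public-good chain, the MF limit has a sharp threshold at Gevrey class 2 and fails for generic smooth benefits, so the LQ case is not representative there.

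Section 3 requires $N\ge N_0$, with $N_0$ depending on $\sigma$, and does not cover the unbounded quadratic couplings of [5]. Section 4 concerns a scalar aggregate. Open questions include how fast $\sigma$ may vanish with $N$, the critical type within Gevrey class 2, and the limit of deep hierarchies with nonmonotone couplings.
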